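# Isotonic Inverse Probability Weighting Without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2020) proposed inverse probability weighting with a propensity score fitted by isotonic regression, assuming that the score is bounded away from zero and one. We drop this assumption and leave the estimator unchanged. Let the score be any nondecreasing function of a scalar covariate, let the outcome lie in $[0,1]$, and let its regression function have total variation at most $V\ge1$. At every sample size $n\ge2$ and every confidence level from $1-e^{-2}$ to $1-e^{-n}$, the error is within a factor $CV$ of the minimax error of a statistician who knows the score and tunes to that level. The constant $C$ is universal.

When the inverse score has a regularly varying tail of index in $(0,1)$, no asymptotically linear estimator has this property. In particular, no deterministic trimming or clipping of the true weights has it. For a continuous covariate, a strictly increasing score $p_0$ and a conditional outcome variance bounded away from zero, the estimator is asymptotically normal about the true value if and only if $E[1/\max(p_0(X),t)]$ is slowly varying as $t\downarrow0$. Under these conditions it is efficient whenever the efficiency bound is finite.

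## 1 Introduction

We observe independent copies of $(X,T,TY)$, where $T\in\{0,1\}$ records whether the outcome $Y$ is seen, and we want to estimate $\beta_0=E[Y]$. The outcome is missing at random, and the propensity score $p_0(x)=P(T=1\mid X=x)$ is nondecreasing. Xu (2020) proposed the inverse probability weighted (IPW) estimator

$$\hat\beta=\frac1n\sum_{i=1}^n\hat W_iY_i,\qquad \hat W_i=\frac{T_i}{\hat p(X_i)},\tag{1}$$

where $\hat p$ is the isotonic regression of $T$ on $X$. We take $0/0=0$. Xu's analysis assumes strict overlap, meaning that $p_0$ is bounded away from zero. This paper asks what (1) does without it.

### 1.1 Motivation and challenges

The usual argument for a monotone propensity score is a threshold-crossing model of selection. The same model sends $p_0$ to zero when the covariate is unbounded below. The standard remedy is to trim or clip the weights, which requires a threshold. That would remove the main attraction of (1), which is that it has no tuning parameter.

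We show that no threshold is needed. Up to constants, the isotonic weights do as well as the true weights clipped at every threshold at once. This matters because the best threshold depends on the confidence level as well as on $p_0$.

The difficulty is that the usual linearization in $p$ breaks down. The derivative of $TY/p$ is unbounded, and the blocks of the isotonic fit that carry the largest weights contain only a few treated units. We replace linearization by a deterministic comparison between the isotonic weights and all other monotone weights.

### 1.2 Examples and literature

**Example 1: Probit selection.** Let $T=1\{X>\nu\}$, with $X\sim N(0,\theta^2)$ and $\nu\sim N(0,1)$ independent. Then $p_0=\Phi$, and strict overlap fails for every $\theta>0$.

**Example 2: An eligibility cutoff.** If units below a cutoff are never observed, then $p_0$ vanishes on a half-line and $\beta_0$ is only partially identified.

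**Example 3: Average treatment effect.** One isotonic fit supplies the weights $T/\hat p$ and $(1-T)/(1-\hat p)$ for the two arms. Overlap can fail at both ends of the support.

Isotonic propensity scores are also studied by Qin et al. (2019), Xu and Otsu (2022) and Liu and Qin (2024). The closest work in motivation is van der Laan et al. (2024), who use isotonic calibration to stabilize weights. They prove efficiency of an augmented estimator under rate conditions on estimated nuisance functions. To our knowledge, the existing limit theory for these estimators is confined to the root-$n$ regime.

Khan and Tamer (2010) showed that weak overlap can rule out the root-$n$ rate. Ma and Wang (2020) derive stable limits for IPW and study trimming, and Dorn (2025) studies thresholded augmented IPW. Wang, Agarwal and Dudík (2017) and Ma et al. (2022) give minimax results for mean squared error with a known propensity score. Mou et al. (2023) obtain instance-wise results when the outcome regression lies in a reproducing kernel Hilbert space. Our upper bound uses no known score, threshold or outcome model, and it is optimal across confidence levels.

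Several tools are borrowed. Our lower bound is the two-point argument of Donoho and Liu (1991), stated for quantiles as in Ma, Verchand and Samworth (2024). The question of whether one estimator can be optimal at all confidence levels comes from Devroye et al. (2016). Lemma 1(a) is a version of Marshall's (1970) lemma for inverse weights.

### 1.3 Contribution and structure of this paper

Outcomes are bounded throughout, and their regression function has bounded variation.

1. For every monotone $p_0$, (1) is minimax up to a constant factor, simultaneously over confidence levels (Theorem 1).
2. Under regularly varying tails of index in $(0,1)$, no asymptotically linear estimator is (Theorem 2).
3. Under the regularity conditions A5 and A6 below, one tail condition is necessary and sufficient both for asymptotic normality and for Xu's automatic orthogonalization (Theorem 3). For the tails in item 2, we find the limit law when the outcome distribution converges at the boundary (Theorem 4).

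Section 2 presents these results. Section 3 treats multi-dimensional covariates, and Section 4 gives confidence intervals. The proofs are in the Appendix.

## 2 Weighting with a plug-in isotonic estimator

Write $\mathbb P_n$ for the sample average and $a\vee b=\max(a,b)$. We omit the argument of functions of $X$ when this causes no confusion. In the statements, $C$ is a universal constant.

**A1** The vectors $(X_i,T_i,Y_i)$ are i.i.d., $Y\in[0,1]$, and $T$ and $Y$ are independent given $X$.

**A2** $X$ is real-valued and $p_0:\mathbb R\to[0,1]$ is nondecreasing.

**A3** $\mu_0(x)=E[Y\mid X=x]$ has a $[0,1]$-valued version of total variation at most $V$, where $V\ge1$.

The law of $X$ is arbitrary. The score may jump, be flat, or vanish.

### 2.1 Properties of the isotonic weights

Define the imbalance of a weight vector $W$ by

$$D(W)=\max_I\big|\mathbb P_n[(W-1)1\{X\in I\}]\big|,$$

where $I$ ranges over all intervals.

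**Lemma 1.** *Let $M>0$, let $h:\mathbb R\to[0,M]$ be nonincreasing, and put $D=D(Th)$. For every data set:*

*(a) $D(\hat W)\le D$;*

*(b) $\mathbb P_n[\hat W1\{\hat W>2M\}]\le2D$;*

*(c) $\mathbb P_n[\hat W^21\{\hat W\le2M\}]\le\mathbb P_n[Th^2]+4MD$;*

*(d) $\mathbb P_n[(\hat W-Th)^2]\le D\,(M+\max_i\hat W_i)$.*

By (a), no monotone weights balance the sample better than $\hat W$. By (b) and (c), $\hat W$ splits into a part of small total mass and a part of controlled variance. The function $h$ appears only in the analysis, so we can choose it separately for each confidence level.

### 2.2 Optimality in finite samples

For $t\in(0,1]$ let

$$H(t)=P(p_0(X)\le t),\qquad v(t)=E\Big[\frac1{p_0(X)\vee t}\Big]=1+\int_t^1\frac{H(y)}{y^2}\,dy.\tag{2}$$

The function $tv(t)=E\min(1,t/p_0)$ is continuous, positive and nondecreasing, and it equals one at $t=1$. So for each $s\in(0,1]$ there is a unique $t_s$ with $t_s^2v(t_s)=s$. Define

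$$\rho(s)=t_sv(t_s)=\frac s{t_s}=\sqrt{s\,v(t_s)},\qquad\rho_n=\rho(1/n),\tag{3}$$

and set $\rho(s)=1$ for $s>1$. Since $v\ge1$ is nonincreasing, for $s\le1\le u$ we have

$$\sqrt s\le\rho(s)\le1,\qquad H(t_s)\le\rho(s),\qquad\rho(s)\le\rho(us)\le\sqrt u\,\rho(s).\tag{4}$$

The rate $\rho_n$ is $O(n^{-1/2})$ exactly when $E[1/p_0]<\infty$.

Fix the law of $(X,T)$. Let $\mathcal Q_V$ be the set of conditional laws of $Y$ allowed by A1 and A3. The worst-case error of an estimator $\tilde\beta$ at confidence level $1-e^{-u}$ is

$$r_n(\tilde\beta,u)=\inf\Big\{r:\sup_{Q\in\mathcal Q_V}P_Q\big(|\tilde\beta-\beta_0(Q)|>r\big)\le e^{-u}\Big\}.$$

**Theorem 1. (Optimality at all levels)** *For every law of $(X,T)$ satisfying A2 and all $2\le u\le n$,*

$$\tfrac18\,\rho(u/n)\le\inf_{\tilde\beta}r_n(\tilde\beta,u)\le r_n(\hat\beta,u)\le CV\rho(u/n).$$

*The infimum is over all estimators, including those that depend on $u$ and on the law of $(X,T)$. The upper bound holds for all $u\ge1$.*

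By (4), $(\hat\beta-\beta_0)/(V\rho_n)$ is sub-Gaussian with a universal constant. Hence its mean squared error has the minimax order $\rho_n^2$ for fixed $V$.

**Example 2 continued.** Here $\rho_n\to P(p_0(X)=0)$, the mass of the units that are never observed.

### 2.3 Comparison with trimming

Call a sequence $\tilde\beta_n$ *asymptotically linear* if, for every sequence $Q_n\in\mathcal Q_V$, there are nonrandom functions $\psi_n$ such that, under $Q_n$,

$$\tilde\beta_n=\mathbb P_n\psi_n(X,T,TY)+o_p(\rho_n).$$

The functions $\psi_n$ may depend on $Q_n$ and $p_0$, and they need not have any moments. The class contains IPW with the true score and any deterministic trimming or clipping. It also contains the augmented versions with a nonrandom outcome model.

**A4** $H$ is regularly varying at zero with index $\kappa\in(0,1)$. We put $\gamma=\kappa/(1+\kappa)<1/2$.

**Theorem 2.** *Assume A2 and A4, and let $\bar r(\tilde\beta,u)=\limsup_nr_n(\tilde\beta_n,u)/\rho_n$. Then $\bar r(\hat\beta,u)\le CVu^\gamma$ for all $u\ge1$. Every asymptotically linear sequence satisfies*

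$$\liminf_{u\to\infty}\frac{\bar r(\tilde\beta,u)}{\sqrt u}>0.$$

At high confidence levels, such estimators are therefore worse than (1) by a factor of order at least $u^{1/2-\gamma}$, even if they know $p_0$.

### 2.4 Efficiency and limit distributions

The central observation of Xu (2020) is that an isotonic plug-in behaves as if the moment function had been orthogonalized. For (1), the orthogonalized counterpart with the true nuisance functions is

$$\beta_n^\circ=\mathbb P_n\Big[\mu_0+\frac{T(Y-\mu_0)}{p_0}\Big].$$

**A5** $X$ has a continuous distribution, and $p_0$ is strictly increasing on its support.

**A6** $\sigma^2(X)=\operatorname{Var}(Y\mid X)\ge\underline\sigma^2>0$.

**Theorem 3. (Orthogonality and normality)** *Under A1–A3, A5 and A6, the following are equivalent:*

*(i) $v$ is slowly varying at zero;*

*(ii) $\hat\beta-\beta_n^\circ=o_p(\rho_n)$;*

*(iii) $(\hat\beta-\beta_0)/c_n\xrightarrow{d}N(0,1)$ for some constants $c_n>0$.*

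*The implication from (i) to (ii) does not need A6. In particular, if $E[1/p_0]<\infty$, then $\hat\beta=\beta_n^\circ+o_p(n^{-1/2})$, and $\hat\beta$ attains the efficiency bound $\operatorname{Var}(\mu_0)+E[\sigma^2/p_0]$.*

Under A6, the bound is finite exactly when $E[1/p_0]<\infty$.

*Remark 1.* Strict monotonicity excludes flat pieces. These are known to add a non-normal term of order $n^{-1/2}$ to linear functionals of monotone estimators (Jankowski, 2014). Theorem 1 allows them.

Under A5 we may transform $X$ to be uniform on $(0,1)$, which leaves $\hat\beta$ unchanged. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process. Let $\omega_j$ be the slope on $[j,j+1]$ of the least concave majorant of the points $(j,\Gamma_j^\gamma)$, $j\ge1$.

**Theorem 4. (Heavy tails)** *Assume A1–A5, with $X$ uniform on $(0,1)$. Suppose that the law of $Y$ given $X=x$ converges weakly as $x\downarrow0$ to a law $\nu_*$ with mean $\mu_*$. Define $a_n$ by $n\int_0^{a_n}p_0=1$. Then*

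$$\frac{\hat\beta-\beta_0}{a_n}\xrightarrow{d}\xi=\sum_{j\ge1}\omega_j(Y_j^*-\mu_*)-\mu_*\Gamma_1^\gamma,$$

*where the $Y_j^*$ are i.i.d. with law $\nu_*$ and independent of $(\Gamma_j)$. For some $c>0$ and all large $x$, $P(|\xi|>x)\le\exp(-cx^{1/\gamma})$.*

The limit has lighter tails than any nondegenerate normal law. Untrimmed IPW with the true score has a stable limit with infinite variance in this regime (Ma and Wang, 2020). Poisson majorants also describe the Grenander estimator at the boundary (Balabdaoui et al., 2011).

**Example 1 continued.** Assume A1, A3 and A6.

- If $\theta<1$, then $E[1/p_0]<\infty$ and $\hat\beta$ is efficient.
- If $\theta=1$, then $v(t)=1+\log(1/t)$, and $\hat\beta$ is asymptotically normal at the rate $\sqrt{\log n/n}$.
- If $\theta>1$, then A4 holds with $\kappa=\theta^{-2}$, and $\rho_n=n^{-1/(1+\theta^2)+o(1)}$.

**Example 3 continued.** Let $\hat\beta_{\rm ATE}=\mathbb P_n[TY/\hat p-(1-T)Y/(1-\hat p)]$. Define $\rho'$ by (3) with $1-p_0$ in place of $p_0$.

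**Corollary 1.** *Assume A2, and let both potential outcomes satisfy A1 and A3. Then Theorem 1 holds for the average treatment effect, with $\rho+\rho'$ in place of $\rho$ and $1/16$ in place of $1/8$. If also A5 holds and $E[1/\{p_0(1-p_0)\}]<\infty$, then $\hat\beta_{\rm ATE}$ attains the efficiency bound of Hahn (1998).*

## 3 Multi-dimensional X

Now let $X$ be arbitrary, and let $S$ be a real function of $X$ that is fixed or learned from independent data. Compute (1) from the isotonic regression of $T$ on $S$. We do not assume that $p_0$ is monotone in $S$, or even a function of $S$.

**A3′** $m(x)=E[Y\mid S=x,T=1]$ has a $[0,1]$-valued version of total variation at most $V$, where $V\ge1$.

For a bounded nonincreasing $h\ge0$, put

$$B(h,s)=E|1-p_0(X)h(S)|+\big(sE[p_0(X)h(S)^2]\big)^{1/2}+s\|h\|_\infty.$$

Up to constants, this is the bias bound plus the Bernstein bound for the estimator $\mathbb P_n[Th(S)Y]$.

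**Theorem 5. (Oracle inequality)** *Under A1 and A3′, for all $n$ and all $u\ge1$,*

$$P\Big(|\hat\beta-\beta_0|>CV\inf_hB(h,u/n)\Big)\le e^{-u}.$$

**Corollary 2. (Single index)** *Assume A1, $E\|X\|^8<\infty$ and $p_0(x)=F(x'\alpha_0)$. Suppose that $F$ is positive and nondecreasing and that, for some $L$,*

$$|\log F(a)-\log F(b)|\le L(1+|a|+|b|)\,|a-b|\quad\text{for all }a,b.$$

*Let A3′ hold for $S=X'\alpha$, with the same $V$ for all $\alpha$ near $\alpha_0$. Let $\hat\alpha=\alpha_0+O_p(n^{-1/2})$ be independent of the sample. Then the estimator based on $S=X'\hat\alpha$ satisfies $\hat\beta-\beta_0=O_p(\rho_n)$.*

The link $F$ is unknown to the estimator, and the condition on it covers logit and probit. By Theorem 1, $\rho_n$ is the minimax rate when $F$ and $\alpha_0$ are known.

## 4 Inference

We return to scalar $X$. The first interval bounds the bias explicitly, in the spirit of Armstrong and Kolesár (2021). It requires a known $V$; one can take $V=1$ if $\mu_0$ is monotone. With $s=u/n$, let

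$$\hat r(u)=(1+V)D(\hat W)+\min_{L\ge0}\Big\{\mathbb P_n[\hat W1\{\hat W>L\}]+\Big(\frac s2\,\mathbb P_n[\hat W^21\{\hat W\le L\}]\Big)^{1/2}\Big\}+\sqrt{s/2}.\tag{5}$$

**Proposition 1.** *Under A1–A3, for $1\le u\le n$,*

$$P\big(|\hat\beta-\beta_0|\le\hat r(u)\big)\ge1-4e^{-u},\qquad P\big(\hat r(u)\le CV\rho(u/n)\big)\ge1-5e^{-u}.$$

In the normal regime, $V$ need not be known. Order the $N$ treated units by $X$, and write $w_j$ and $y_j$ for their weights and outcomes. Put

$$\widehat{\rm se}^{\,2}=\frac1{n^2}\sum_{j\le N}w_j(y_j-\hat\beta)^2+\frac1{2n^2}\sum_{j<N}w_j(w_j-1)(y_{j+1}-y_j)^2.\tag{6}$$

The second sum uses the standard device of estimating a conditional variance from neighbouring outcomes.

**Proposition 2.** *Under A1–A3, A5 and A6, if $v$ is slowly varying at zero, then $(\hat\beta-\beta_0)/\widehat{\rm se}\xrightarrow{d}N(0,1)$.*

## 5 Conclusion

With a monotone propensity score, a bounded outcome and a regression function of bounded variation, isotonic IPW needs neither overlap nor trimming. It matches an oracle that knows the score, up to a constant factor and across confidence levels. Under A4, no asymptotically linear estimator does so.

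This optimality is relative to the bounded-variation class. Further smoothness can permit extrapolation and faster rates. We have not optimized the constants.

## A Mathematical appendix

### A.1 Proof of Lemma 1

The level sets of $\hat p$ in the sample, called blocks, are intervals in the order of $X$. On a block $J$ with value $\pi$,

$$\mathbb P_n[(T-\pi)1_J]=0,\qquad\mathbb P_n[(T-\pi)1_J1\{X\le x\}]\ge0\quad\text{for all }x\tag{7}$$

(Robertson, Wright and Dykstra, 1988, Chapter 1). So a block with $\pi>0$ has a treated unit at its smallest covariate value. The zero block $Z=\{\hat p=0\}$ therefore consists of the units lying strictly below every treated unit.

Put $z=\mathbb P_n1_Z$, $\hat h=1/\hat p$ on $Z^c$, and

$$G(x)=\mathbb P_n[(\hat W-1)1_{Z^c}1\{X\le x\}].$$

By (7), $G\ge0$, and $\hat W-1$ sums to zero over each block in $Z^c$.

(a) We have $G(x)=0$ unless $x$ splits a block with value $\pi>0$ into a part $J_-$ where $X\le x$ and a part $J_+$ where $X>x$. In that case

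$$G(x)=\mathbb P_n[(T/\pi-1)1_{J_-}]=\mathbb P_n[(1-T/\pi)1_{J_+}].$$

If $h(x)\ge1/\pi$, then $h\ge1/\pi$ on $J_-$. Otherwise $h<1/\pi$ on $J_+$. Hence

$$G(x)\le\max\big\{\mathbb P_n[(Th-1)1_{J_-}],\ \mathbb P_n[(1-Th)1_{J_+}]\big\}\le D.\tag{8}$$

Also $z=\mathbb P_n[(1-Th)1_Z]\le D$. It follows that $\mathbb P_n[(\hat W-1)1\{X\le x\}]$ lies in $[-z,D-z]$ for every $x$. Its increments are therefore at most $D$ in absolute value.

(b) The set $A=\{0<\hat p<1/(2M)\}$ is an interval and a union of blocks, and $Th\le\hat W/2$ on it. So

$$\mathbb P_n[\hat W1_A]=\mathbb P_n1_A\le D+\mathbb P_n[Th1_A]\le D+\tfrac12\mathbb P_n[\hat W1_A].$$

(c) If $f$ is nonincreasing on an interval $I$ with values in $[0,b]$, then $f1_I=\int_0^b1_I1\{f>y\}\,dy$ is a mixture of indicators of intervals. Thus

$$|\mathbb P_n[(1-Th)f1_I]|\le bD.\tag{9}$$

Take $I=\{\hat p\ge1/(2M)\}$. By (7) and (9),

$$\mathbb P_n[\hat W^21_I]=\mathbb P_n[\hat h1_I]\le2MD+\mathbb P_n[Th\hat W1_I]\le2MD+\tfrac12\mathbb P_n[Th^2]+\tfrac12\mathbb P_n[\hat W^21_I].$$

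(d) On $Z$ we have $\hat W=Th=0$. On $Z^c$,

$$(\hat W-Th)^2=(\hat W-1)\hat h-(\hat W-1)h+(1-Th)(\hat h-h).$$

The first term sums to zero by (7). The sum of $(\hat W-1)h$ is nonnegative, because $G\ge0$ and $h$ is a positive mixture of indicators of lower half-lines. For the last term, apply (9) to $\hat h$ and to $h$. ∎

### A.2 Proofs of Theorem 5 and Proposition 1

Here $D$ and $\hat r$ are computed with $S$ in place of $X$. Fix a nonincreasing $h\ge0$ with $0<M=\|h\|_\infty<\infty$. Put $s=u/n$ and $B=B(h,s)$. Since

$$(E[p_0h^2])^{1/2}\ge E[p_0h]\ge1-E|1-p_0h|,$$

we have $B\ge\min(1,\sqrt s)$. Also $\hat\beta\in[0,1]$, because $\mathbb P_n\hat W=1-z$. So $|\hat\beta-\beta_0|\le B$ is automatic if $s>1$ or $h=0$. Assume $s\le1$.

**Step 1: The error is controlled by $\hat r$.** Write

$$\hat\beta-\beta_0=\mathbb P_n[\hat W(Y-m)]+\mathbb P_n[(\hat W-1)m]+(\mathbb P_nm-Em)+(Em-\beta_0).$$

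Condition on all $(S_i,T_i)$. This fixes the weights and a minimizer $L$ in (5). The treated outcomes are then independent with means $m(S_i)$. In the first term, bound $|Y-m|$ by one where $\hat W>L$, and apply Hoeffding's inequality to the rest. With probability at least $1-2e^{-u}$, its absolute value is at most the minimum in (5).

By summation by parts, the second term is at most $(1+V)D(\hat W)$ in absolute value. By Hoeffding's inequality, the third is at most $\sqrt{s/2}$ in absolute value with probability at least $1-2e^{-u}$. Thus

$$P\big(|\hat\beta-\beta_0|\le\hat r(u)+|Em-\beta_0|\big)\ge1-4e^{-u}.\tag{10}$$

Moreover $E[p_0h\mu_0]=E[ThY]=E[p_0hm]$, so

$$|Em-\beta_0|=|E[(1-p_0h)(m-\mu_0)]|\le B.$$

**Step 2: Bounding $\hat r$.** For i.i.d. variables $\zeta_i\in[0,b]$, we have $Ee^{\zeta/b}\le e^{2E\zeta/b}$, and therefore $P(\mathbb P_n\zeta>2E\zeta+bs)\le e^{-u}$. Three applications show that, with probability at least $1-3e^{-u}$,

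$$\mathbb P_n|1-p_0h|\le3B,\qquad s\mathbb P_n[p_0h^2]\le2B^2,\qquad s\mathbb P_n[Th^2]\le2B^2.$$

Condition on the covariates and order the units by $S$. The variables $(T_i-p_0(X_i))h(S_i)$ are independent, centred and bounded by $M$. By the maximal Bernstein inequality (Freedman, 1975), with probability at least $1-2e^{-u}$ all their partial sums are bounded in absolute value by

$$n\big\{(2s\mathbb P_n[p_0h^2])^{1/2}+Ms\big\}.$$

On the preceding event this is at most $3nB$. A sum over an interval is a difference of two partial sums. Hence, with probability at least $1-5e^{-u}$,

$$D(\hat W)\le D(Th)\le9B.\tag{11}$$

On the same event, take $L=2M$ in (5). Lemma 1 gives

$$\hat r(u)\le9(1+V)B+18B+\sqrt{19}\,B+B\le42VB.\tag{12}$$

**Step 3: Conclusion.** By (10) and (12), $|\hat\beta-\beta_0|\le43VB$ with probability at least $1-9e^{-u}$. Replace $u$ by $4u$, and use $9e^{-4u}\le e^{-u}$ and $B(h,4s)\le4B(h,s)$. Taking a minimizing sequence of functions $h$ proves Theorem 5.

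Under A2 and A3, take $S=X$, $m=\mu_0$ and $h=1/(p_0\vee t_s)$. By (3) and (4),

$$B(h,s)\le H(t_s)+\sqrt{s\,v(t_s)}+s/t_s\le3\rho(s).\tag{13}$$

Now $Em=\beta_0$, so (10) and (12) prove Proposition 1. ∎

### A.3 Proof of Theorem 1

The upper bound follows from Theorem 5 and (13). It is trivial for $u>n$.

For the lower bound, let $s=u/n$ and $g=t_s/(p_0\vee t_s)$. This function is nonincreasing with values in $[0,1]$, and

$$Eg=\rho(s),\qquad E[p_0g^2]\le t_s^2v(t_s)=s.$$

Let $Y$ given $X$ be Bernoulli with mean $1/2$ under $Q_0$ and mean $1/2+g/4$ under $Q_1$. Both laws belong to $\mathcal Q_V$, and their targets differ by $\rho(s)/4$. Bounding Kullback–Leibler divergence by chi-squared divergence, the observed samples satisfy

$$\mathrm{KL}(P_{Q_1}^n\,\|\,P_{Q_0}^n)\le nE[p_0g^2]/4\le u/4.$$

For any test between two laws, the larger error probability is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). So under one of the two laws, any estimator errs by at least $\rho(s)/8$ with probability at least $\frac14e^{-u/4}$. This exceeds $e^{-u}$ for $u\ge2$. ∎

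### A.4 Proof of Theorem 2

We use Karamata's theorem and the inversion theorem for regularly varying functions (Bingham, Goldie and Teugels, 1987, Section 1.5). By (2),

$$v(t)\sim\frac{H(t)}{(1-\kappa)t}.\tag{14}$$

Hence $t_s$ is regularly varying with index $1/(1+\kappa)$, and $\rho(u/n)/\rho_n\to u^\gamma$. Theorem 1 gives the bound for $\hat\beta$. It also gives

$$\bar r(\tilde\beta,u)\ge u^\gamma/8\quad\text{for every }\tilde\beta\text{ and all }u\ge2.\tag{15}$$

We need two classical facts about infinitely divisible laws.

First, any weak limit of sums of $n$ i.i.d. variables, whose common law may depend on $n$, is infinitely divisible (Feller, 1971, Chapter XVII).

Second, a nondegenerate infinitely divisible $\zeta$ satisfies $P(|\zeta|\ge x)\ge e^{-Kx^2}$ for some $K$ and all large $x$. To see this, let $\zeta'$ be an independent copy. By the Lévy–Khintchine formula, $\zeta-\zeta'$ has the law of $J+R$, with $J$ and $R$ independent and symmetric. We can take $J$ to be either nondegenerate normal, or nontrivial compound Poisson with jumps bounded away from zero. In both cases $-\log P(J\ge2x)=O(x^2)$, and

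$$2P(|\zeta|\ge x)\ge P(\zeta-\zeta'\ge2x)\ge\tfrac12P(J\ge2x).$$

Now let $\tilde\beta_n$ be asymptotically linear, write $\bar r(u)=\bar r(\tilde\beta,u)$, and suppose that $\liminf\bar r(u)/\sqrt u=0$. Since $\bar r$ is nondecreasing, it is finite everywhere. So along any sequence $Q_n$, the variables $\zeta_n=(\tilde\beta_n-\beta_0(Q_n))/\rho_n$ are tight.

Each subsequential limit $\zeta$ is infinitely divisible and satisfies $P(|\zeta|>\bar r(u))\le e^{-u}$ for all $u$. By the second fact, $\zeta$ is a constant, and then $|\zeta|\le\bar r(2)$. Therefore $P_{Q_n}(|\zeta_n|>\bar r(2)+1)\to0$.

As $Q_n$ was arbitrary, this convergence is uniform over $\mathcal Q_V$. So $\bar r(u)\le\bar r(2)+1$ for all $u$, contradicting (15). ∎

### A.5 Proof of Theorem 3

Take $X$ uniform on $(0,1)$. Then $p_0>0$ on $(0,1)$, and we may take $\mu_0$ left-continuous. Put $\varepsilon=Y-\mu_0$, $\bar t_n=t_{1/n}$ and $v_n=v(\bar t_n)$, so that

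$$\rho_n=\bar t_nv_n=\frac1{n\bar t_n}=\sqrt{v_n/n}.$$

Decompose $\hat\beta-\beta_n^\circ=N_n-U_n+R_n$, where

$$N_n=\mathbb P_n[(\hat W-T/p_0)\varepsilon],\qquad U_n=\mathbb P_n[\mu_01_Z],\qquad R_n=\mathbb P_n[(\hat W-1)\mu_01_{Z^c}].$$

**Step 1: $E|R_n|=o(\rho_n)$, whatever the tail of $p_0$.** Since $G(1)=0$, Fubini's theorem gives $R_n=-\int_{(0,1)}G\,d\mu_0$. Also $0\le G\le D(\hat W)\le1$. By (4), (11) and (13), $D(\hat W)/\rho_n$ is uniformly integrable. By dominated convergence and $\rho_n\ge n^{-1/2}$, it suffices to prove $G(x)=o_p(n^{-1/2})$ for each fixed $x\in(0,1)$.

Let $\pi=p_0(x)$. Applying (8) with $h\equiv1/\pi$ gives

$$\pi G(x)\le\max\Big\{\sup_{a\le x}\mathbb P_n[(T-\pi)1\{a<X\le x\}],\ \sup_{b\ge x}\mathbb P_n[(\pi-T)1\{x<X\le b\}]\Big\}.$$

Consider the first supremum, and fix $\eta\in(0,x)$. Its part over $a\ge x-\eta$ is at most

$$\sup_{a\ge x-\eta}|\mathbb P_n[(T-p_0)1\{a<X\le x\}]|.$$

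This has second moment at most $\eta/n$, by Doob's inequality conditional on the covariates. Its part over $a<x-\eta$ is at most

$$O_p(n^{-1/2})-\mathbb P_n[(\pi-p_0)1\{x-\eta<X\le x\}].$$

By A5 this is negative with probability tending to one. The second supremum is treated in the same way. Letting $\eta\downarrow0$ proves the claim.

**Step 2: Restating (i).** By (2), $H(t)/(2t)\le v(t)-v(2t)\le H(2t)/(2t)$ for $t\le1/2$. Since $v$ is monotone, (i) is equivalent to

$$H(t)=o(tv(t))\quad\text{as }t\downarrow0.\tag{16}$$

**Step 3: (i) implies (ii).** For each fixed $K$, we have $v(K\bar t_n)/v_n\to1$ and, by (16), $nK\bar t_nH(K\bar t_n)\to0$. A diagonal argument gives $\tau_n\to0$ such that

$$\tau_n/\bar t_n\to\infty,\qquad v(\tau_n)/v_n\to1,\qquad n\tau_nH(\tau_n)\to0.\tag{17}$$

Let $h=1/(p_0\vee\tau_n)$. With probability tending to one, no unit with $p_0\le\tau_n$ is treated, and then $T/p_0=Th$ throughout the sample. Also $B(h,1/n)=O(\rho_n)$ and $B(h,u/n)\le uB(h,1/n)$, so (11) gives $D(Th)=O_p(\rho_n)$.

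We claim that

$$nz+\max_i\hat W_i=O_p(1/\tau_n)=o_p(\sqrt{nv_n}).\tag{18}$$

Order the units by $X$, and let $L\ge3/\tau_n$. If $nz>L$ or $\max_i\hat W_i>L$, then

$$\max_b\sum_{i\le b}(1-LT_i/2)>L/2.$$

To see this, take $b$ at the end of the zero block or of the first positive block, respectively.

The units with $p_0\le\tau_n$ come first and contribute at most their number, whose mean is $nH(\tau_n)$. For each later unit,

$$E[e^{-\tau_nLT_i/4}\mid X_i]\le1-\tau_n/2.$$

So, given the covariates, $\exp\{(\tau_n/2)\sum(1-LT_i/2)\}$ is a supermartingale over the later units. Markov's inequality and the maximal inequality bound the probability of the event by

$$4nH(\tau_n)/L+e^{-\tau_nL/8}.$$

Taking $L$ to be a large multiple of $1/\tau_n$ proves (18).

Lemma 1(d) now yields

$$\mathbb P_n[(\hat W-Th)^2]=O_p(\rho_n/\tau_n)=o_p(v_n).\tag{19}$$

Given all $(X_i,T_i)$, the term $N_n$ is centred with variance $o_p(v_n/n)$, so $N_n=o_p(\rho_n)$. By (18), $U_n\le z=o_p(\rho_n)$. With Step 1, this proves (ii), without using A6. If $E[1/p_0]<\infty$, then $v$ has a finite limit and $\rho_n\asymp n^{-1/2}$, which gives the efficiency statement.

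**Step 4: (i) implies (iii).** With probability tending to one, $\beta_n^\circ=\mathbb P_n[\mu_0+Th\varepsilon]$. The summands have mean $\beta_0$ and variance

$$\Omega_n=\operatorname{Var}(\mu_0)+E[p_0h^2\sigma^2].$$

We have $v(\tau_n)-H(\tau_n)/\tau_n\le E[p_0h^2]\le v(\tau_n)$. So (16), (17) and A6 give $\Omega_n\asymp v_n$. The summands are bounded by $1+1/\tau_n=o(\sqrt{n\Omega_n})$. Lindeberg's theorem and (ii) give (iii), with $c_n^2=\Omega_n/n$.

**Step 5: Each of (ii) and (iii) implies $z=o_p(\rho_n)$.** Since $Y\in[0,1]$, we have $\mu_0\ge\sigma^2$, and so $U_n\ge\underline\sigma^2z$.

Assume (ii). A centred variable $\zeta$ satisfies

$$P(\zeta\le0)\ge\frac{(E|\zeta|)^2}{4E\zeta^2}\ge\frac{(E\zeta^2)^2}{4E\zeta^4}.$$

Given all $(X_i,T_i)$, $N_n$ has the form $\sum b_i\varepsilon_i$. Its second moment is at least $\underline\sigma^2\sum b_i^2$, and its fourth moment is at most $3(\sum b_i^2)^2$. Thus, for every $c>0$,

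$$P(N_n-U_n\le-c\rho_n)\ge\frac{\underline\sigma^4}{12}\,P(U_n\ge c\rho_n).$$

The left side tends to zero by (ii) and Step 1. So $U_n=o_p(\rho_n)$.

Assume (iii). By Theorem 1, $(\hat\beta-\beta_0)/\rho_n$ is uniformly integrable. Hence $c_n=O(\rho_n)$, and all subsequential limits of $(\hat\beta-\beta_0)/\rho_n$ are centred normal laws, possibly degenerate. So $E(\hat\beta-\beta_0)=o(\rho_n)$. But $E(\hat\beta-\beta_0)=-EU_n+ER_n$. Step 1 gives $EU_n=o(\rho_n)$.

**Step 6: $z=o_p(\rho_n)$ implies (i).** Suppose that $H(\bar t_n)\ge c\rho_n$ along a subsequence, with $c>0$. Along it $nH(\bar t_n)\to\infty$, so $\mathbb P_n1\{p_0\le\bar t_n\}\ge c\rho_n/2$ with probability tending to one.

Also $P(T=1,\,p_0\le\bar t_n)\le\bar t_n\rho_n=1/n$. With probability at least $(1-1/n)^n\ge1/4$, none of these units is treated, and then they all lie in $Z$. This contradicts $z=o_p(\rho_n)$. Hence $H(\bar t_n)=o(\rho_n)$.

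For small $t$, take $n=\lfloor1/(t^2v(t))\rfloor$. Then $t\le\bar t_n$, and $\rho_n\le\sqrt2\,tv(t)$ by (4). This proves (16). ∎

### A.6 Proof of Theorem 4

Let $\Lambda(x)=\int_0^xp_0$. By A4, $p_0$ is regularly varying at zero with index $1/\kappa$, and so $\Lambda^{-1}$ has index $\gamma$. Thus $a_n=\Lambda^{-1}(1/n)=n^{-\gamma+o(1)}$.

Since $\Lambda(H(\bar t_n))\le\bar t_nH(\bar t_n)\le1/n$, we have $H(\bar t_n)\le a_n$. Then (14) gives $\rho_n=O(a_n)$. Step 1 of A.5 and $n^{-1/2}=o(a_n)$ show that

$$\hat\beta-\beta_0=\mathbb P_n[\hat W\varepsilon]-U_n+o_p(a_n).\tag{20}$$

Let $x_1<\dots<x_N$ be the treated covariates, and let $w_j$ be their weights. Let $k_j$ be their ranks in the full sample, and put $k_{N+1}=n+1$.

The sequence $k_1+\sum_{l<j}w_l$ is concave in $j$. It dominates $k_j$ because $G\ge0$. Equality holds at both ends and wherever a new block begins. It is therefore the least concave majorant of $(j,k_j)$, and

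$$w_j=\min_{1\le a\le j}\ \max_{j<b\le N+1}\frac{k_b-k_a}{b-a}.\tag{21}$$

The values $\Lambda(x_j)$ are distributed as those order statistics of $n$ uniform variables that fall below $\Lambda(1)$. By the exponential representation of uniform order statistics, $(n\Lambda(x_j))_j$ converges to $(\Gamma_j)_j$ in finite-dimensional distributions, and $\max_jn\Lambda(x_j)/j=O_p(1)$.

The empirical distribution function $F_n$ of $X$ satisfies $\sup_xF_n(x)/x=O_p(1)$. Since $na_n\to\infty$, also $F_n(a_ny)/a_n\to y$ in probability, locally uniformly in $y$. Fix $\gamma'\in(\gamma,1/2)$. As $k_j=nF_n(x_j)$, regular variation and Potter's bounds give

$$\Big(\frac{k_j}{na_n}\Big)_j\to(\Gamma_j^\gamma)_j\ \text{ in finite-dimensional distributions},\qquad\max_{j\le N+1}\frac{k_j}{na_nj^{\gamma'}}=O_p(1).$$

For $j=N+1$ we used $N/n\to\Lambda(1)>0$.

For fixed $j$, restricting (21) to $b\le J$ therefore changes $w_j/(na_n)$ by at most $O_p(1)J^{\gamma'-1}$, uniformly in $J\ge2j$. The same holds for the limit sequence. So $(w_j/(na_n))_j$ converges to $(\omega_j)_j$ in finite-dimensional distributions, jointly with $k_1/(na_n)$.

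Taking $a=1$ in (21) gives $w_j/(na_n)\le O_p(1)j^{\gamma'-1}$ uniformly in $j$, and likewise for $\omega_j$. The terms with $j>J$ in $\mathbb P_n[\hat W\varepsilon]/a_n$ thus have total conditional variance $O_p(1)J^{2\gamma'-1}$, which vanishes as $J\to\infty$. The same bound shows that the series defining $\xi$ converges.

The first $J$ treated outcomes are conditionally independent, and their laws tend to $\nu_*$. Finally,

$$U_n/a_n=(\mu_*+o_p(1))\,(k_1-1)/(na_n).$$

Substitution in (20) proves the convergence. The tail bound follows from Theorem 1, since $\rho(u/n)\sim u^\gamma\rho_n$ and $\rho_n=O(a_n)$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* The function $1-\hat p$ is the isotonic regression of $1-T$ on $-X$. Apply the upper bound of Theorem 1 to each arm at level $2u$, and use (4). For the lower bound, hold one potential outcome constant and apply Theorem 1 to the other. For efficiency, apply the last assertion of Theorem 3 to each arm and subtract. This gives the efficient influence function. ∎

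*Corollary 2.* Condition on $\hat\alpha$, with $\|\hat\alpha-\alpha_0\|\le Kn^{-1/2}$ for a fixed $K$. Put

$$h(S)=\frac1{F(S)\vee\bar t_n},\qquad h_0(X)=\frac1{p_0(X)\vee\bar t_n},\qquad\Delta=|\log(h/h_0)|.$$

Both $h$ and $h_0$ are at most $1/\bar t_n=n\rho_n\le n$. The condition on $F$ gives $\Delta\le K'n^{-1/2}(1+\|X\|^2)$ for a constant $K'$. Hence $E\Delta=O(n^{-1/2})$ and $P(\Delta>1)=O(n^{-2})$. Splitting according to whether $\Delta\le1$,

$$E|1-p_0h|\le\rho_n+2E\Delta+nP(\Delta>1),\qquad E[p_0h^2]\le e^2v_n+n^2P(\Delta>1).$$

So $B(h,1/n)=O(\rho_n)$, uniformly over such $\hat\alpha$. Theorem 5 completes the proof. ∎

### A.8 Proof of Proposition 2

By Step 4 of A.5, it suffices to show that $n^2\widehat{\rm se}^{\,2}=n\Omega_n+o_p(nv_n)$. Let $\mu_j$ and $\sigma_j^2$ be the values of $\mu_0$ and $\sigma^2$ at the $j$th treated unit.

The variance of $\sum_iT_ih(X_i)^2\sigma^2(X_i)$ is at most $nv_n/\tau_n^2=o(n^2v_n^2)$. With (18) and (19), this gives

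$$w_1^2=o_p(nv_n),\qquad\sum_jw_j^2=O_p(nv_n),\qquad\sum_jw_j^2\sigma_j^2=nE[p_0h^2\sigma^2]+o_p(nv_n).\tag{22}$$

The numbers $b_j=w_j(w_j-1)$ are nonnegative and nonincreasing. Condition on all $(X_i,T_i)$. By telescoping and A3, the sum $\frac12\sum_{j<N}b_j(y_{j+1}-y_j)^2$ has mean $\sum_jb_j\sigma_j^2+O(Vw_1^2)$. Its terms are 1-dependent, so its variance is at most $3w_1^2\sum_jw_j^2$. By (22),

$$n^2\widehat{\rm se}^{\,2}=\sum_jw_j^2\sigma_j^2+\sum_jw_j\{(y_j-\hat\beta)^2-\sigma_j^2\}+o_p(nv_n).$$

Since $\sum_jw_j\le n$ and $\rho_n\to0$, replacing $\hat\beta$ by $\beta_0$ changes the second sum by $o_p(n)$. The resulting sum has conditional mean $\sum_jw_j(\mu_j-\beta_0)^2$ and conditional variance $O_p(nv_n)=o_p(n^2)$.

The function $(\mu_0-\beta_0)^2$ has variation at most $2V$, and $D(\hat W)=O_p(\rho_n)$. By summation by parts, that conditional mean is $n\operatorname{Var}(\mu_0)+o_p(n)$. Together with (22), this proves the claim. ∎
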